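# Robust Continua of Cyclic Equilibria in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

For almost every reward function, a Markov game has finitely many stationary equilibria. We ask whether the same holds for cyclic equilibria of a given length, and show that it does not. We construct a deterministic two-player game with nine states that has a continuum of cyclic Nash equilibria of length two, with distinct values. The continuum survives every small perturbation of the rewards and the discount factor. We then show that any compact real algebraic set defined over the integers can be made to appear in the same robust way. For turn-taking games, the answer depends on the number of players. With two, generic games have a finite, odd number of cyclic equilibria of every length. With three, robust continua exist.

## 1 Introduction

Almost every normal-form game has a finite, odd number of Nash equilibria (Wilson, 1971; Harsanyi, 1973). The same is true of stationary equilibria in Markov games. For fixed transitions and discount factor, and almost every reward function, these equilibria are finite in number (Haller & Lagunoff, 2000), their number is odd (Herings & Peeters, 2004), and each is regular (Doraszelski & Escobar, 2010). Such results are what justify listing the equilibria of a game, or tracking one as the rewards change.

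Zinkevich, Greenwald and Littman (2005) observed that value iteration in general-sum games often ends in a cycle. They proposed *cyclic equilibria*, in which a public clock steps through a list of stationary policies, as a solution concept. Periodic equilibria also arise under average rewards (Flesch et al., 1997) and in linear-quadratic games (Salizzoni et al., 2025). We know of no work that asks whether cyclic equilibria are generically finite. One might expect so, because a cyclic equilibrium of length $k$ is a stationary equilibrium of a game with $k$ copies of each state. However, the copies share their rewards, so the theorems above say nothing about that game.

Our main result is that generic finiteness fails already at length two. At a certain mixing probability, a player's incentives become blind to oscillations in her future values. We build a game whose equilibrium conditions force her opponent to use exactly that probability, however the rewards and discount factor are perturbed. Section 3 extends the construction from an interval of equilibria to arbitrary compact algebraic sets.

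We also give a positive result. Section 4 shows that generic finiteness and oddness do hold in two-player turn-taking games, the class in which Zinkevich et al. proved that value iteration can cycle. It then shows that a third player breaks this conclusion.

The closest earlier counterexamples are those of Govindan and McLennan (2001) and Kukushkin et al. (2008). They obtain continua of equilibrium outcomes for open sets of utilities by assigning the same outcome to several action profiles. In our games, every state and joint action has its own independently perturbed reward. Datta (2003) showed that every real algebraic variety is isomorphic to the set of totally mixed equilibria of a three-player game. By generic finiteness, that requires special payoffs whenever the variety is infinite, whereas our realization holds on an open set.

## 2 A Failure of Generic Finiteness

We first give a continuum that depends on a coincidence between the transitions and the discount factor. We then remove the need for the coincidence. All proofs are in the appendices.

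### 2.1 Preliminary Definitions

An **arena** consists of finite sets of states $S$ and players $N$, a finite action set for each player in each state, and a transition function $T$. A **Markov game** adds a reward $R_i(s,a)$ for each player, state and joint action, and a discount factor $\gamma\in(0,1)$. An arena is **deterministic** if each $T(s,a)$ is concentrated on one state. It is **turn-taking** if each state has an **owner** and no other player has a choice there.

A **cyclic policy** of length $k$ gives a product distribution $\pi_t(s)$ over joint actions for each state $s$ and **phase** $t\in\mathbf Z/k\mathbf Z$. Its least period may be any divisor of $k$. Its values are the unique solution of

$$V_i^t(s)=\sum_a\pi_t(s)(a)\,Q_i^t(s,a),\qquad Q_i^t(s,a)=R_i(s,a)+\gamma\sum_{s'}T(s,a)(s')\,V_i^{t+1}(s').\tag{1}$$

**Definition 1** *A cyclic policy is a **cyclic equilibrium** if every $\pi_t(s)$ is a Nash equilibrium of the one-shot game $Q^t(s,\cdot)$. It is **quasi-strict** if every unused action is strictly worse than the used ones. Its **support** lists the actions used at each state and phase.*

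We use the Nash version of the concept because correlated equilibria already form continua in open sets of one-shot games. In turn-taking games the two versions coincide.

**Definition 2** *A property holds **robustly** on an arena if, for every $\gamma_0\in(0,1)$, there is a reward function $R^\circ$ such that the property holds for all $(R,\gamma)$ in a neighborhood of $(R^\circ,\gamma_0)$.*

Our examples use an absorbing state, *end*, and **delay states**, which have one action and one successor. They also use states $s$ whose owner $i$ chooses between *quit*, leading to *end*, and *send*, leading to some state $s'$. For any player $j$, the Q value of quitting depends only on $(R,\gamma)$, and we denote it by $e_j(s)$. Define the **threshold**

$$\theta(s)=\frac{e_i(s)-R_i(s,send)}{\gamma}.$$

At phase $t$, the owner prefers to send if $V_i^{t+1}(s')>\theta(s)$, prefers to quit if $V_i^{t+1}(s')<\theta(s)$, and is otherwise indifferent.

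### 2.2 A Fragile Continuum

Throughout, let

$$p=\frac{\gamma}{1+\gamma},\qquad \kappa=p\gamma=(1-p)\gamma^2.\tag{2}$$

Suppose that play reaches a state $w$ in one step with probability $p$, and in two steps otherwise. In a cycle of length two, $w$ then contributes $\kappa\,(V_i^0(w)+V_i^1(w))$ to the value, whatever the starting phase. The difference between the two values at $w$ has no effect on the incentives upstream.

**Lemma 1** *For each $\gamma$, there is a five-state, two-player turn-taking arena on which, at that $\gamma$, an open set of reward functions yields a continuum of cyclic equilibria of length two.*

Thus the theorem of Haller and Lagunoff does not extend as stated. However, this example has a chance move whose probability is tuned to $\gamma$.

### 2.3 A Negative Result for Every Discount Factor

To avoid tuning, we hand the chance move to a player. A **junction** is a state $g$ at which one player picks a row $j\in\{1,2,3\}$ while the other picks a column, *short* or *long*. The pair $(j,short)$ leads to a state $w_j$. The pair $(j,long)$ leads to $w_j$ through a delay state $v_j$. Given a cyclic policy of length two, with $i$ the row player, put

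$$\begin{aligned}
\alpha_j&=R_i(g,j,short)+\gamma V_i^1(w_j),\\
\beta_j&=R_i(g,j,long)+\gamma R_i(v_j)+\gamma^2V_i^1(w_j),\\
\xi_j&=V_i^0(w_j)-V_i^1(w_j).
\end{aligned}$$

**Lemma 2** *Let $p_t$ be the probability of short at phase $t$.*

1. *If $p_0=p_1=p$, then row $j$ is worth $p\alpha_j+(1-p)\beta_j+\kappa\xi_j$ to the row player at both phases.*
2. *Suppose that $0<p_0,p_1<1$, that the points $(\alpha_j,\beta_j)$ are not collinear, and that the row player is indifferent among all rows at each phase. Then $p_0=p_1=p$.*

Table 1 describes an arena built around one junction.

| State | Mover | Transitions | Phase 0 | Phase 1 |
|---|---|---|---|---|
| $g$ | both | junction, Player 1 picks rows | all actions | all actions |
| $u$ | 1 | send to $g$, or quit | mix | mix |
| $w_1$ | 2 | send to $u$, or quit | mix | quit |
| $w_2$ | 2 | send to $u$, or quit | send | mix |
| $w_3$ | 2 | send to $g$, or quit | mix | quit |

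Table 1: A deterministic nine-state arena and a support. The other states are $v_1,v_2,v_3$ and *end*.

**Theorem 1** *The arena in Table 1 robustly has a continuum of quasi-strict cyclic equilibria of length two. Their values $V_2^0(g)$ fill an interval.*

This support asks Player 1 to satisfy six indifference conditions, while Player 2 controls only five probabilities. Ordinarily, generic rewards would rule it out. Here, setting two of those probabilities to $p$ makes three of the conditions redundant. Player 1 then has six probabilities with which to meet Player 2's five conditions, and one is left over.

The continuum does not depend on the transitions being sparse. For $0<\eta<1-\gamma$ and any distribution $\mu$ on $S$, replace $T$ by $(1-\eta)T+\eta\mu$ and $\gamma$ by $\gamma/(1-\eta)$. For each policy, this adds to $Q_i^t$ a constant that depends only on $i$ and $t$, so the equilibria are unchanged.

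## 3 A Stronger Goal: Prescribed Shapes

Copies of the game in Table 1 can serve as free variables, and further states can impose exact equations on them.

**Theorem 2** *Let $F\in\mathbf Z[x_1,\dots,x_m]$, and suppose that $X=\{x\in(0,\infty)^m:F(x)=0\}$ is nonempty and compact. There are a deterministic two-player arena, a support $B$ of length two, and actions $c_0,\dots,c_m$ of Player 1 at a state $h$ for which the following holds robustly:*

$$X=\left\{\left(\frac{y_\pi(c_1)}{y_\pi(c_0)},\dots,\frac{y_\pi(c_m)}{y_\pi(c_0)}\right):\ \pi\text{ is a quasi-strict cyclic equilibrium with support }B\right\}.$$

*Here $y_\pi$ is Player 1's mixed action at $h$ in phase 0.*

Every compact real algebraic set defined over the integers has this form after a translation. For example, there is an open set of rewards and discount factors on which the equilibrium odds at $h$ trace exactly the circle $(x_1-2)^2+(x_2-2)^2=1$. Perturbing the game does not even move the circle.

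## 4 Counting Cycles in Turn-Taking Games

### 4.1 Finiteness Conditions for Two Players

With two players who take turns, a continuum that survives perturbation of the rewards requires an exceptional discount factor, as in Lemma 1.

**Theorem 3** *For every two-player turn-taking arena and every $k$, there is a finite set $Z_k\subset(0,1)$ with the following properties.*

1. *If $\gamma\notin Z_k$, then for almost every $R$ the cyclic equilibria of length $k$ are all quasi-strict, and their number is finite and odd.*
2. *If the arena is deterministic, every element of $Z_k$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. In particular, $Z_k$ contains no rational number and no number in $(0,1/2]$.*

Part 2 covers the turn-taking arenas and the discount factor $3/4$ in the experiments of Zinkevich et al., provided the rewards are drawn from a density.

**Corollary 1** *In a two-player turn-taking arena, let $\gamma\notin\bigcup_kZ_k$. For almost every $R$ and every odd $k>1$, the number of cyclic equilibria of least period $k$, counted up to rotation, is even.*

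So in such a game, whenever value iteration finds a cycle of odd least period $k>1$, a second cycle of that period also exists.

### 4.2 Three Players

With a third player, one mixing probability can serve two other players at once. This replaces the several rows of a junction. The arena in Table 2 uses this idea.

| State | Owner | Transitions | Phase 0 | Phase 1 | Phase 2 |
|---|---|---|---|---|---|
| $g$ | 3 | short to $w$; long to $w$ via a delay state $v$ | long | mix | short |
| $u_l$ | $l$ | send to $g$, or quit | mix | mix | mix |
| $r_l$ | 3 | send to $u_l$, or quit | send | mix | send |
| $f_l$ | $l$ | send to $r_l$, or quit | mix | quit | quit |
| $w$ | 3 | $a_l$ to $u_l$; $b_1$ to $f_1$ via two delay states; $b_2$ to $f_2$ | $a_1,a_2,b_1$ | any best action | $a_1,a_2,b_2$ |

Table 2: A deterministic turn-taking arena with twelve states. Here $l\in\{1,2\}$.

**Theorem 4** *The arena in Table 2 robustly has a continuum of cyclic equilibria of length three. Their values $V_3^0(w)$ fill an interval.*

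## 5 Conclusion

Adding a two-phase clock to stationary play changes the generic structure of the equilibrium set. Stationary equilibria are generically isolated, but cyclic equilibria can trace arbitrary compact algebraic sets defined over the integers, on open sets of rewards and discount factors. Two-player turn-taking games keep the classical picture, and either simultaneous moves or a third player is enough to lose it.

As in the finiteness theorems for stationary equilibria, we have held the transitions fixed. We do not know whether perturbing all transition probabilities as well restores finiteness outside the class of Theorem 3. We also leave open whether length two suffices in Theorem 4.

## References

Datta, R. S. (2003). Universality of Nash equilibria. *Mathematics of Operations Research*, *28*, 424–432.

Doraszelski, U., & Escobar, J. F. (2010). A theory of regular Markov perfect equilibria in dynamic stochastic games: Genericity, stability, and purification. *Theoretical Economics*, *5*, 369–402.

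Flesch, J., Thuijsman, F., & Vrieze, K. (1997). Cyclic Markov equilibria in stochastic games. *International Journal of Game Theory*, *26*, 303–314.

Govindan, S., & McLennan, A. (2001). On the generic finiteness of equilibrium outcome distributions in game forms. *Econometrica*, *69*, 455–471.

Haller, H., & Lagunoff, R. (2000). Genericity and Markovian behavior in stochastic games. *Econometrica*, *68*, 1231–1248.

Hansen, K. A., & Nie, X. (2025). On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, *2*, 235–250.

Herings, P. J.-J., & Peeters, R. J. A. P. (2004). Stationary equilibria in stochastic games: Structure, selection, and computation. *Journal of Economic Theory*, *118*, 32–60.

Kukushkin, N. S., Litan, C. M., & Marhuenda, F. (2008). On the generic finiteness of equilibrium outcome distributions in bimatrix game forms. *Journal of Economic Theory*, *139*, 392–395.

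Lemke, C. E., & Howson, J. T. (1964). Equilibrium points of bimatrix games. *Journal of the Society for Industrial and Applied Mathematics*, *12*, 413–423.

Salizzoni, G., Hall, S., & Kamgarpour, M. (2025). Bridging finite and infinite-horizon Nash equilibria in linear quadratic games. arXiv:2508.20675.

Wilson, R. (1971). Computing equilibria of N-person games. *SIAM Journal on Applied Mathematics*, *21*, 80–87.

Zinkevich, M., Greenwald, A., & Littman, M. L. (2005). Cyclic equilibria in Markov games. *Advances in Neural Information Processing Systems 18*.

## A Proofs of Lemmas 1 and 2

Each construction starts from a **base** game with discount factor $\gamma_0$, in which all unlisted rewards are zero. Let $\kappa_0$ be the value of $\kappa$ there. We write $x\approx c$ if $x$ depends continuously on the parameters and equals $c$ at the base. Finitely many strict inequalities that hold at the base between such quantities also hold on a neighborhood of it.

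Since Equation 1 has a unique solution, we may specify the values first, and then find a policy for which Equation 1 and the best-response conditions hold.

**Proof (of Lemma 1):** Player 1 owns $u$, and sends to $g$ or quits. Player 2 owns $w$, and sends to $u$ or quits. There is no choice at $g$. It leads to $w$ with probability $p$, and otherwise to $w$ through a delay state $v$. The base rewards are

$$R_2(u,send)=R_1(w,send)=1,\qquad R_2(u,quit)=R_1(w,quit)=-1.$$

Set $V_1^t(u)=e_1(u)$ and $V_2^t(w)=e_2(w)$ at both phases. This determines $V_2^t(g)\approx0$, so Player 2's Q values at $u$ are $\approx\pm1$. Let Player 1 mix so that $V_2^t(u)=\theta(w)\approx0$. Player 2 is then indifferent at $w$.

Player 1's Q values at $w$ are $\approx\pm1$. Player 2's mixing can therefore set $V_1^0(w)$ and $V_1^1(w)$ independently in $[-1/2,1/2]$. By Equation 2, at both phases,

$$V_1^t(g)=R_1(g)+\gamma(1-p)R_1(v)+\kappa\left(V_1^0(w)+V_1^1(w)\right).$$

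The only remaining condition is $V_1^t(g)=\theta(u)$. It fixes the sum $V_1^0(w)+V_1^1(w)\approx0$ and leaves the difference free. ■

**Proof (of Lemma 2):** At phases 0 and 1, row $j$ is worth

$$q_j^0=p_0\alpha_j+(1-p_0)(\beta_j+\gamma^2\xi_j),\qquad q_j^1=p_1(\alpha_j+\gamma\xi_j)+(1-p_1)\beta_j.$$

Part 1 follows from Equation 2. For Part 2, eliminate $\xi_j$:

$$p_1q_j^0-\gamma(1-p_0)q_j^1=p_1\big[p_0-\gamma(1-p_0)\big]\alpha_j+(1-p_0)\big[p_1-\gamma(1-p_1)\big]\beta_j.$$

The left side does not depend on $j$. A linear function that is constant on three noncollinear points is zero. Hence both brackets vanish, which gives $p_0=p_1=p$. ■

## B Proof of Theorem 1

The base rewards of Player 1 are $-\kappa_0$ for every joint action at $g$, and

$$R_1(w_1,send)=R_1(w_2,quit)=R_1(w_3,send)=2.$$

Those of Player 2 are

$$R_2(u,send)=2,\qquad R_2(u,quit)=-2,\qquad R_2(w_2,send)=\gamma_0,$$

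together with the following (*short*, *long*) pairs for rows 1, 2 and 3 at $g$:

$$(1,-5),\qquad(1,1),\qquad(-5,1).\tag{3}$$

Thus $\theta(u)$, $\theta(w_1)$ and $\theta(w_3)$ are $\approx0$, and $\theta(w_2)\approx-1$. Theorem 1 follows from the first part of the next lemma.

**Lemma 3** *The following hold on a neighborhood of the base.*

1. *For every $\tau\in(0,1]$, there is a quasi-strict equilibrium with the support in Table 1 such that*
$$V_1^0(g)=V_1^1(g)=\theta(u),\qquad V_2^1(g)=\theta(w_3),\qquad V_2^0(g)=\theta(w_3)-\tau.$$
2. *Every quasi-strict equilibrium with that support has $V_2^0(g)<V_2^1(g)=\theta(w_3)$.*

**Proof:** Part 2 restates Player 2's conditions at $w_3$. For Part 1, prescribe the stated values at $g$, and also

$$V_1^0(u)=V_1^1(u)=e_1(u),\qquad V_2^1(u)=\theta(w_1),\qquad V_2^0(u)=\theta(w_2).$$

1. **Incentives at $u$ and the $w_j$.** Player 1 is indifferent at $u$ in both phases. Since $\theta(w_2)<\theta(w_1)$ and $\tau>0$, Player 2's best actions at each $w_j$ are exactly those in Table 1. Her values there do not depend on $\tau$. They are all $\approx0$, except that $V_2^0(w_2)\approx\gamma_0$.

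2. **Player 1's mixing at $u$.** For Player 2, quitting is worth $\approx-2$. Sending is worth at least $R_2(u,send)+\gamma(\theta(w_3)-1)\approx2-\gamma_0$. The prescribed values $V_2^t(u)$ lie strictly between these, so interior probabilities produce them.

3. **Player 1's mixing at $g$.** At the base, Player 2's Q pairs for rows 1 and 3 are those in Equation 3. Her pair for row 2 is $(1,1+\gamma_0^3)$ at phase 0 and $(1+\gamma_0^2,1)$ at phase 1. At either phase, the three pairs span a triangle that contains the triangle of Equation 3. Its interior therefore contains the closed segment from $(0,0)$ to $(-1,-1)$. By compactness, on one neighborhood of the base and for all $\tau\in(0,1]$, the point $(V_2^t(g),V_2^t(g))$ is a convex combination of the three pairs with positive weights. Player 1 uses these weights. Player 2 is then indifferent between the columns and receives her prescribed value.

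4. **Player 2's mixing.** At $g$ she plays *short* with probability $p$ at both phases. At the mixed phase of $w_j$, let $\sigma_j$ be her probability of the action whose base reward to Player 1 is 2. Player 1's Q values at $w_j$ are already determined. By Lemma 2, row $j$ has the same worth to her at both phases. This worth is affine in $\sigma_j$, with continuous coefficients, and equals $\kappa_0(2\sigma_j-1)$ at the base. So some $\sigma_j\approx1/2$ makes it equal to $\theta(u)$. Player 1 is then indifferent among the rows and receives her prescribed value.

Equation 1 and all best-response conditions now hold, and every unused action is strictly worse by Step 1. ■

## C Proof of Theorem 2

Call an equilibrium **admissible** if it is quasi-strict and has the support described below. Define the **swing** of a state by $\xi(s)=V_2^0(s)-V_2^1(s)$.

A **negative dial** is a copy of the game in Appendix B, entered at $g$, with the support in Table 1. A **positive dial** is the same with the phases exchanged. We identify a dial with its entry state. Play never leaves a copy once it has entered, so Lemma 3 applies to each copy separately. In every admissible equilibrium, a dial's swing is nonzero and has the dial's sign. Conversely, every swing of that sign and of size at most 1 is attained. In the equilibria that attain them, Player 1's value is $\approx0$ and does not depend on the swing.

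At all new states, Player 2 picks rows, Player 1 picks columns, and the support contains every action at both phases.

A **level** is a junction $\ell$ whose successors $w_1,w_2,w_3$ are three negative dials of its own. Player 1's base rewards at $\ell$ are the pairs in Equation 3. Player 2's are

$$\kappa_0(0.5,0.5),\qquad\kappa_0(0.6,0.5),\qquad\kappa_0(0.5,0.6).$$

**Lemma 4** *Near the base, every admissible equilibrium of a level has $\xi(\ell)=0$. For each $\lambda$ with $|\lambda|\le\kappa_0/4$, there is one with $V_2^t(\ell)=\lambda$ and $V_1^t(\ell)=0$ at both phases.*

**Proof:** By Lemma 3, Part 2, each $V_2^1(w_j)$ equals a threshold that is $\approx0$. The points $(\alpha_j,\beta_j)$ are therefore close to Player 2's three base pairs, and are not collinear. Lemma 2 gives $p_0=p_1=p$, and then $\xi(\ell)=0$.

Conversely, let Player 1 play *short* with probability $p$, and give dial $j$ the swing

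$$\xi_j=\frac{\lambda-p\alpha_j-(1-p)\beta_j}{\kappa}.$$

At the base this lies in $[-0.85,-0.25]$, so it is attainable nearby. Every row is now worth $\lambda$ to Player 2. Player 1's Q pairs are close to those in Equation 3, whose triangle contains the origin in its interior. Hence a fully mixed choice of row makes both columns worth 0 to her. ■

We encode $F$ by sums and products, as is usual in universality proofs. Write $F=F_+-F_-$, where $F_+$ and $F_-$ are nonzero and have nonnegative integer coefficients. Choose a list $P_1=1,P_2,\dots,P_n$ containing $F_+$ and $F_-$, in which each later term is a sum of two earlier terms or a variable times an earlier term. For each $P_r$, create one positive and one negative dial, with swings $\xi_r^+$ and $\xi_r^-$.

The columns at $h$ are $C=\{c',c'',c_0,\dots,c_m\}$. For a distribution $y$ on $C$, consider the equations

$$\begin{aligned}
y(c_0)\xi_1^-+y(c')\xi_1^+&=0,\\
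y(c_0)\xi_1^++y(c'')\xi_1^-&=0,\\
y(c_0)\xi_r^++y(c')\xi_r^-&=0&&\text{for every }r,\\
y(c_0)\xi_r^-+y(c')\xi_a^++y(c'')\xi_b^+&=0&&\text{for each step }P_r=P_a+P_b,\\
y(c_0)\xi_r^-+y(c_j)\xi_a^+&=0&&\text{for each step }P_r=x_jP_a,\\
y(c_0)\xi_a^++y(c')\xi_b^-&=0&&\text{where }P_a=F_+,\ P_b=F_-.
\end{aligned}\tag{4}$$

**Lemma 5** *Let $y$ have full support, let $\xi_1^+>0$, and put $x_j=y(c_j)/y(c_0)$. Then System 4 holds if and only if $y(c')=y(c'')=y(c_0)$, $\xi_r^\pm=\pm P_r(x)\,\xi_1^+$ for all $r$, and $F(x)=0$.*

**Proof:** The first line, together with the third for $r=1$, gives $y(c')^2=y(c_0)^2$. So $y(c')=y(c_0)$, and the third line gives $\xi_r^-=-\xi_r^+$ for all $r$. The second line gives $y(c'')=y(c_0)$. The fourth and fifth give $\xi_r^+=P_r(x)\xi_1^+$ by induction. The last then reads $F(x)=0$. The converse follows by substitution. ■

For $x\in X$, let $y$ be the distribution proportional to $(1,1,1,x_1,\dots,x_m)$. By compactness, there are $\eta>0$ and $M\ge1$ such that $y(c)\ge\eta$ and $P_r(x)\le M$ for all $c$, $r$ and $x\in X$. Put $\epsilon=\gamma_0\eta\kappa_0/20$.

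The state $h$ has two kinds of rows, and each row has a level of its own.

1. There is a **steadying row** for each $c\in C$. Every column leads to the row's level. In column $c$, the base rewards are 1 for Player 1 and $\epsilon$ for Player 2.
2. There is an **equation row** for each equation in System 4. A column that appears in the equation leads to the dial whose swing it multiplies. All other columns lead to the row's level. There is at least one such column, since $|C|\ge4$.

We use twice the fact that the bordered matrix

$$\begin{pmatrix}A&-\mathbf 1\\ \mathbf 1^{\top}&0\end{pmatrix}\tag{5}$$

is invertible when $A$ is close to a positive multiple of the identity.

**Proof (of Theorem 2):** Take an admissible equilibrium, and let $y_t$ be Player 1's mixed action at $h$ in phase $t$. Every row is worth $V_2^t(h)$ to Player 2. Subtract the two phases for the steadying rows. Levels have zero swing, so

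$$A(y_0-y_1)=\xi(h)\mathbf 1,$$

where $A\approx\epsilon I$ is the matrix of her rewards in those rows. Also $\mathbf 1^\top(y_0-y_1)=0$. Since Matrix 5 is invertible, $y_0=y_1$ and $\xi(h)=0$.

Now subtract the two phases for an equation row. The rewards cancel exactly, because $y_0=y_1$, and so does the value of the level. What remains is $-\gamma$ times the left side of the row's equation, and it equals $\xi(h)=0$. So System 4 holds, and Lemma 5 shows that the odds at $h$ lie in $X$.

Conversely, take $x\in X$. Let Player 1 use the corresponding $y$ at both phases, and set the dials to $\xi_r^\pm=\pm\epsilon P_r(x)/M$. By Lemma 5, each row then has the same worth to Player 2 at both phases, whatever the value $\lambda$ of its level. Choose $\lambda$ to make that worth zero. At the base, the rewards and the dials each contribute at most $\epsilon$ in absolute value, and $\lambda$ has coefficient at least $\gamma_0\eta$. Hence $|\lambda|\le\kappa_0/10$ at the base. On a neighborhood of the base that does not depend on $x$, we have $|\lambda|\le\kappa_0/4$, so Lemma 4 supplies the required levels.

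It remains to make Player 1 indifferent at $h$. Her continuation values are $\approx0$ and do not depend on $x$. Her Q matrix is therefore $\approx I$ on the steadying rows and $\approx0$ on the others. Let $J$ be the number of rows, and give each equation row probability $1/J$. Her indifference conditions and the normalization form a linear system for the remaining probabilities and her value. Its matrix has the form of Matrix 5, and the probabilities that solve it are $\approx1/J>0$. This completes an admissible equilibrium with odds $x$. ■

## D Proof of Theorem 3

As Hansen and Nie (2025) do for stationary equilibria, we work with values, in which the conditions are piecewise linear, and recover probabilities afterwards. The counting step is the nondegeneracy argument familiar from bimatrix games (Lemke & Howson, 1964). The new difficulty is that all phases share their rewards.

Call $(s,t)$ a **node** and $(s,t,a)$ an **edge**. For a set $E$ of edges and $z\in\mathbf C$, define matrices $L_E(z)$ and $C_E$, with rows indexed by $E$, by

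$$(L_E(z)V)(s,t,a)=V(s,t)-z\sum_{s'}T(s,a)(s')\,V(s',t+1),\qquad (C_Er)(s,t,a)=r(s,a).$$

Let $Z_k$ be the set of $\gamma\in(0,1)$ for which some $E$ has both of the following properties: the rows of $L_E(\gamma)$ are dependent, and $L_E(\gamma)V=C_Er$ is solvable for every $r$.

**Lemma 6** *The set $Z_k$ is finite.*

**Proof:** Fix $E$. Let $\rho$ and $\rho'$ be the largest ranks of $L_E(z)$ and $[L_E(z)\mid C_E]$ over $z\in\mathbf C$. Minors are polynomials in $z$, so both ranks are attained outside a finite set $Y_E$. We show that $E$ cannot witness $\gamma\in Z_k$ unless $\gamma\in Y_E$. Suppose that it does. Then $\rho=\rho'<|E|$.

Choose $z$ such that $\zeta z\notin Y_E$ for every $k$th root of unity $\zeta$. Since $\rho=\rho'$, the range of $C_E$ lies in the range of each $L_E(\zeta z)$. Let $D_\zeta$ and $D'_\zeta$ multiply the coordinates at phase $t$ by $\zeta^t$, on edges and on nodes respectively. Then

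$$L_E(z)D'_\zeta=D_\zeta L_E(\zeta z).$$

So the range of $L_E(z)$ contains the range of every $D_\zeta C_E$. For $(s,t,a)\in E$, the vector

$$\frac1k\sum_\zeta\zeta^{-t}D_\zeta C_E\mathbf 1_{(s,a)}$$

is the unit vector of that edge. Hence $L_E(z)$ has rank $|E|$, a contradiction. There are finitely many sets $E$, so $Z_k$ is finite. ■

**Lemma 7** *In a deterministic arena, each $\gamma\in Z_k$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$.*

**Proof:** Let $E$ witness $\gamma\in Z_k$. There is a row vector $c\ne0$ with $cL_E(\gamma)=0$. By solvability, every row vector that annihilates $L_E(\gamma)$ also annihilates $C_E$.

View $(s,t,a)$ as an arc from $(s,t)$ to $(T(s,a),t+1)$. Let $H$ be the multigraph formed by the arcs on which $c\neq0$, and let $\tilde H$ be its periodic lift to $S\times\mathbf Z$. To a lifted arc $e$ that leaves at time $t$, assign $f(e)=\gamma^{-t}c(e)$. The equation $cL_E(\gamma)=0$ says that $f$ is a circulation. Since $f$ is nowhere zero, every vertex has degree at least two.

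We claim that $\tilde H$ contains a finite cycle, ignoring directions.

1. Suppose that all degrees are two. Then $|f|$ is constant on each component. As $c$ takes finitely many nonzero values, $t$ is bounded on each component. Each component is therefore a finite cycle.
2. Otherwise, $H$ has more arcs than vertices, say $n_1>n_0$. The lifted arcs from $q$ consecutive periods number $qn_1$ and touch at most $qn_0+|S|$ vertices. For large $q$, they contain a cycle.

Traverse a simple cycle of $\tilde H$, and give each arc on it the weight $\pm\gamma^t$ according to the direction of traversal. Summing over the lifts of each edge gives a vector $c'$ with $c'L_E(\gamma)=0$. Therefore $c'C_E=0$. For a pair $(s,a)$ that occurs on the cycle, this reads $\sum\pm\gamma^t=0$, a nonempty sum over distinct integers $t$. Multiplying by a power of $\gamma$ gives the polynomial. ■

**Proof (of Theorem 3):** In Lemma 7 we may take the constant term to be $\pm1$. The rational root theorem then excludes rational roots in $(0,1)$. A root $\gamma\in(0,1)$ also satisfies $1<\gamma/(1-\gamma)$, so it exceeds $1/2$. This proves Part 2.

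For Part 1, let $\gamma\notin Z_k$. Whenever $L_E(\gamma)$ has dependent rows, the vectors $r$ for which $L_E(\gamma)V=C_Er$ is solvable form a proper subspace. Assume that $R_1$ and $R_2$ avoid these finitely many subspaces.

Given an equilibrium, let $E_i$ be the set of edges with $Q_i^t(s,a)=V_i^t(s)$. Then

$$L_{E_i}(\gamma)V_i=C_{E_i}R_i.\tag{6}$$

The rows must therefore be independent, so $|E_1|$ and $|E_2|$ are at most $k|S|$.

If one action is used at a node, its edge lies in both $E_1$ and $E_2$. If several are used, all their edges lie in the owner's set. Each of the $k|S|$ nodes thus contributes at least two to $|E_1|+|E_2|$, and equality must hold throughout. So both matrices $L_{E_i}(\gamma)$ are square and invertible, and each node is of one of two kinds.

1. One action is used, and no other edge at the node lies in $E_1\cup E_2$.
2. Exactly two actions are used. Their edges are the only ones at the node in the owner's set, and the other player's set has none there.

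In particular, the equilibrium is quasi-strict. The pair $(E_1,E_2)$ determines the support and, by Equation 6, the values. At a node of the second kind, the other player's value is a mixture of two Q values and equals neither. Those Q values therefore differ, and the mixing probability is determined too. Hence there are finitely many equilibria.

For parity, regard these as the stationary equilibria of the game $\Gamma^k$ whose states are the nodes. Perturb $\Gamma^k$ slightly, now allowing the phases to differ. Each equilibrium continues to a nearby one: solve the perturbed Equation 6 and recover the probabilities as above. Unused actions remain strictly worse.

No other equilibria appear. Indeed, as the perturbation vanishes, any sequence of equilibria has a subsequence that converges to an equilibrium $\pi$ of $\Gamma^k$. Since $\pi$ is quasi-strict, the terms eventually have the same support as $\pi$. Their values then solve the perturbed Equation 6 for the sets $E_i$ of $\pi$, so they are the continuations of $\pi$.

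The number of stationary equilibria is thus constant near $\Gamma^k$. Herings and Peeters (2004) proved that almost all discounted Markov games on given state and action sets have an odd number of stationary equilibria. Such games come arbitrarily close to $\Gamma^k$, so the constant is odd. ■

**Proof (of Corollary 1):** Let $n_d$ be the number of equilibria of least period $d$, up to rotation. For almost every $R$, the sum $\sum_{d\mid k}d\,n_d$ is odd for every $k$. So $n_1$ is odd, and $\sum_{d\mid k,\ d>1}n_d$ is even for odd $k$. The claim follows by induction on odd $k$. ■

## E Proof of Theorem 4

For $l\in\{1,2\}$, the base rewards are

$$\begin{gathered}
R_3(u_l,send)=R_3(f_l,send)=2,\qquad R_3(u_l,quit)=R_3(f_l,quit)=-2,\\
R_3(r_l,send)=\gamma_0,\qquad R_l(r_l,send)=-1,\qquad R_l(r_l,quit)=1,\\
R_l(w,a_l)=1,\qquad R_l(w,b_1)=R_l(w,b_2)=-1.
\end{gathered}$$

Thus $\theta(u_l)\approx0$, $\theta(f_l)\approx0$ and $\theta(r_l)\approx-1$. We add a parameter $\tau$ with base value 0, and construct an equilibrium with $V_3^0(w)=\tau$ for all $(R,\gamma,\tau)$ near the base.

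**Proof (of Theorem 4):**

1. **Player 3's values.** Set $V_3^0(w)=\tau$, and choose $V_3^2(w)$ so that she is indifferent at $g$ in phase 1. Choose $V_3^1(u_1)$, $V_3^1(u_2)$ and $V_3^0(f_1)$ so that $a_1$, $a_2$ and $b_1$ are each worth $V_3^0(w)$ at phase 0. Choose $V_3^0(u_1)$, $V_3^0(u_2)$ and $V_3^0(f_2)$ so that $a_1$, $a_2$ and $b_2$ are each worth $V_3^2(w)$ at phase 2. All these values are $\approx0$. Finally, set
$$V_3^2(u_l)=\theta(r_l)\approx-1,\qquad V_3^1(f_l)=V_3^2(f_l)=e_3(f_l)\approx-2.$$

2. **Player 3's incentives.** At $r_l$ she is indifferent in phase 1, with value $\approx0$, and strictly prefers to send in the other phases. At $w$ in phases 0 and 2, the omitted action reaches some $f_l$ in a quitting phase, so it is strictly worse. At $w$ in phase 1, every action has negative worth at the base, so $V_3^1(w)$ is negative and bounded away from zero. At $g$ she therefore strictly prefers *long* in phase 0 and *short* in phase 2, since the alternatives reach $w$ in phase 1. At all phases, $V_3^t(g)\approx0$.

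3. **Mixing by Players 1 and 2.** At $u_l$ in every phase, and at $f_l$ in phase 0, Player 3's Q values are $\approx\pm2$. Her prescribed values lie strictly between them. Choose the interior probabilities that produce those values.

4. **Incentives of Players 1 and 2.** For $i\in\{1,2\}$, prescribe $V_i^t(g)=\theta(u_i)$ at all phases. Player $i$ is then indifferent at $u_i$, and the values $V_i^t(u_l)\approx0$ are determined. Player $l$'s Q values at $r_l$ are $\approx-1$ for *send* and $\approx1$ for *quit*. Let Player 3 mix there in phase 1 so that $V_l^1(r_l)=\theta(f_l)$. In the other phases, $V_l^t(r_l)\approx-1$. So Player $l$ is indifferent at $f_l$ in phase 0, and strictly prefers to quit otherwise. The values $V_i^0(f_l)\approx0$ are now determined.

5. **Mixing at $w$.** In phases 0 and 2, the three used actions give Players 1 and 2 the Q pairs $\approx(1,0)$, $(0,1)$ and $(-1,-1)$. Any pair of values near the origin is therefore produced by positive probabilities. Put $\alpha_i=R_i(g,short)$ and $\beta_i=R_i(g,long)+\gamma R_i(v)$. Choose the probabilities so that, for $i\in\{1,2\}$,
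$$\beta_i+\gamma^2V_i^2(w)=\theta(u_i),\qquad\alpha_i+\gamma V_i^0(w)=\theta(u_i).$$
These are Equation 1 at $g$ in phases 0 and 2.

6. **Mixing at $g$.** Two equations remain, those of Players 1 and 2 at $g$ in phase 1. Let Player 3 play *short* there with probability $p$. Since $p\gamma=(1-p)\gamma^2$, Player $i$ receives
$$\begin{aligned}
&p\big(\alpha_i+\gamma V_i^2(w)\big)+(1-p)\big(\beta_i+\gamma^2V_i^0(w)\big)\\
&\qquad=p\big(\alpha_i+\gamma V_i^0(w)\big)+(1-p)\big(\beta_i+\gamma^2V_i^2(w)\big)=\theta(u_i).
\end{aligned}$$
So this one probability satisfies both equations.

The remaining values are defined by Equation 1. In particular, the values of Players 1 and 2 at $w$ in phase 1 enter none of the conditions above, so any best action of Player 3 may be used there. The policy is a cyclic equilibrium with $V_3^0(w)=\tau$, for every $\tau$ in an interval around 0. ■
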